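# The Sign-rank of Matrices with Large Monochromatic Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sign matrix has *rectangle ratio* at least $1/K$ if every product distribution on its entries gives mass at least $1/K$ to some monochromatic rectangle. Hatami, Hatami, Pires, Tao, and Zhao showed that an $n\times n$ matrix with $K=2^{15}$ and VC dimension at most $2$ can have sign-rank $\Omega(n^{1/3}/\log n)$. The classical lower bound methods can therefore all fail on a matrix of polynomial sign-rank.

We determine the extent of this failure.

- For $K\ge 2^{12}$, the largest sign-rank of an $n\times n$ matrix with rectangle ratio at least $1/K$ is $n^{1-\Theta(1/\sqrt K)}$, up to absolute constant factors. Both the lower and the upper bound are new.
- With VC dimension at most $2$, the sign-rank can be $\Omega(n^{1/2-8/\sqrt K}/\log n)$. The limiting exponent $1/2$ is optimal. At $K=2^{15}$, the exponent rises from $1/3$ to more than $0.455$.
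- Sign-rank $\Omega(n)$ is possible with $K=O(\log^2 n)$ and impossible with $K=o(\log^2 n)$.

## 1 Introduction

Let $A_{\mathcal X\times\mathcal Y}$ be a matrix with entries in $\{-1,1\}$. Vectors $u_x,v_y\in\mathbb R^d$ *sign-represent* $A$ if $A_{xy}\langle u_x,v_y\rangle>0$ for all $x,y$. The least possible $d$ is the *sign-rank* $\mathrm{rank}_\pm(A)$. Its logarithm characterizes unbounded-error communication complexity [PS86]. Few techniques bound it from below, and this paper asks how large it can be when those techniques give only a constant.

We first recall the techniques and what is known about this question.

**Lower bound methods:** A set of columns is *shattered* if every sign pattern on it occurs in some row. The VC dimension $\mathrm{VC}(A)$ is the largest size of a shattered set. The next two parameters are taken from Hatami, Hatami, Pires, Tao, and Zhao [HHP+22].

**Definition 1.1.** *The* average margin *and the* rectangle ratio *of $A$ are*
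$$\mathrm m^{\mathrm{avg}}(A)=\inf_\nu\,\sup_{u,v}\,\min_x\ \mathbb E_{y\sim\nu}|\langle u_x,v_y\rangle|,\qquad \mathrm{rect}(A)=\inf_{\mu,\nu}\ \max_{S\times T}\ \mu(S)\nu(T).$$
*Here $\mu$ and $\nu$ are probability distributions on $\mathcal X$ and $\mathcal Y$, the vectors $u_x,v_y$ are unit vectors of any dimension that sign-represent $A$, and $S\times T$ is a rectangle on which $A$ is constant.*

The three classical lower bounds [PS86, For02, APP+05], in the form given in [HHP+22], are
$$\mathrm{rank}_\pm(A)\ \ge\ \max\Big\{\mathrm{VC}(A),\ \ \mathrm m^{\mathrm{avg}}(A)^{-1},\ \ \tfrac12\log_2\big(\mathrm{rect}(A)^{-1}\big)-1\Big\}.$$
That paper also proves
$$\sqrt{\mathrm{VC}(A)}\le \mathrm m^{\mathrm{avg}}(A)^{-1}\le \mathrm{rect}(A)^{-1},\tag{1}$$
so a bound on $\mathrm{rect}(A)^{-1}$ limits all three methods. Frick, Hosseini, and Vasileuski [FHV26] recently added a topological method, $\mathrm{rank}_\pm(A)\ge\mathrm{ind}(A)+1$. The $\mathbb Z_2$-index $\mathrm{ind}(A)$ is defined in Section 2.2.

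**Counting argument:** Non-explicit lower bounds go back to Alon, Frankl, and Rödl [AFR85]. We use the following version, due to Alon, Moran, and Yehudayoff.

**Lemma 1.2** ([AMY16]; see [HHP+22, Lemma 1.1])**.** *There is an absolute constant $C$ such that, for $1\le d\le n/2$, at most $(Cn/d)^{2dn}$ sign matrices of size $n\times n$ have sign-rank at most $d$.*

Applying such a count to the subgraphs of a dense graph without large bicliques separates sign-rank from VC dimension [BDES02, AMY16]. At VC dimension $2$ it gives sign-rank $\Omega(\sqrt n/\log n)$, which is nearly optimal by the next theorem.

**Theorem 1.3** ([AMY16, Theorem 5])**.** *For fixed $d\ge2$, every $n\times n$ sign matrix of VC dimension at most $d$ has sign-rank $O(n^{1-1/d})$.*

**Separating sign-rank from the rectangle ratio:** Those constructions do not control the rectangle ratio. The closest earlier result is the main theorem of [HHP+22].

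**Theorem 1.4** ([HHP+22, Theorem 3.2])**.** *There are $n\times n$ sign matrices $A$ with $\mathrm{VC}(A)\le2$, $\mathrm{rect}(A)^{-1}\le2^{15}$, and $\mathrm{rank}_\pm(A)=\Omega(n^{1/3}/\log n)$.*

We know of no published improvement of the exponent $1/3$, even with a larger constant in place of $2^{15}$ and no condition on the VC dimension. The later separations in [FHV26, BHH+26] concern the index and list replicability. The lower bound of Bun and Juvekar [BJ26] for intersections of half-spaces goes through the average margin, and so is subject to (1).

Let $\mathrm{sr}(n,K)$ denote the largest sign-rank of an $n\times n$ sign matrix with $\mathrm{rect}(A)^{-1}\le K$. For fixed $K\ge 2^{15}$, the results above give
$$\Omega(n^{1/3}/\log n)\le \mathrm{sr}(n,K)\le O(n^{1-1/K^2}).$$

Theorem 1.4 is proved by counting the subgraphs of a point-line incidence graph. That graph has constant sign-rank, and hence large rectangles by [APP+05]. One could substitute the point-hyperplane configurations of [BK03, ST22] to approach exponent $1$. However, a $K_{t,t}$-free graph of sign-rank $d$ has $O_{d,t}(n^{2-1/d})$ edges [FPS+17]. To reach sign-rank $n^{1-\epsilon}$, this route needs $d=\Omega(1/\epsilon)$, and the value of $K$ that it certifies is at least exponential in $1/\epsilon$. We show that the correct order is $1/\epsilon^2$.

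**Contributions and organization:**

- In Section 3.1, we replace the incidence graph by a graph built from a random code. A row and a column are adjacent when their codewords differ in every position. An entropy argument shows that all subgraphs of this graph have large monochromatic rectangles.

- In Section 3.2, we combine this with the counting scheme of [HHP+22] to prove our main result, Theorem 3.3. For every $K\ge2^{12}$, it gives matrices with $\mathrm{rect}(A)^{-1}\le K$ and sign-rank
$$\Omega\big(n^{1-8/\sqrt K}\big),\qquad\text{or}\qquad \Omega\big(n^{1/2-8/\sqrt K}/\log n\big)\ \text{ with }\ \mathrm{VC}(A)\le2 .$$
Under the exact constraints of Theorem 1.4 we obtain $\Omega(n^{0.455})$. Without its VC condition we obtain $\Omega(n^{0.955})$.

- In Section 3.3, we show that the order $1/\sqrt K$ in the first exponent is optimal. Theorem 3.5 implies that every $n\times n$ sign matrix satisfies
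$$\mathrm{rank}_\pm(A)\le16\,n^{1-\frac12\sqrt{\mathrm{rect}(A)}} .$$
For fixed $K\ge 2^{12}$, Theorems 3.3 and 3.5 together give
$$\Omega\big(n^{1-8/\sqrt K}\big)\le \mathrm{sr}(n,K)\le n^{1-1/\sqrt K+o(1)}.\tag{2}$$

## 2 Notation, Background, and Basic Observations

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. Implied constants are absolute unless a parameter is declared fixed. The standard basis vectors are $\mathbf e_i$. We identify a set of entries $E\subseteq\mathcal X\times\mathcal Y$ with a bipartite graph on the rows and columns.

### 2.1 Entropy and overlap

For a distribution $\alpha$ on $\mathbb Z_q$, let $H(\alpha)$ be its Shannon entropy and let
$$\Delta(\alpha)=\log q-H(\alpha).$$
The function $\Delta$ is convex, and it is unchanged when $\alpha$ is shifted. The binary entropy function satisfies
$$h(p)\le2\sqrt{p(1-p)}\qquad(0\le p\le1);\tag{3}$$
see [Lin91, Top01]. The following consequence is a standard comparison between the Jensen–Shannon divergence and the Hellinger distance.

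**Lemma 2.1.** *Any two distributions $\alpha,\beta$ on $\mathbb Z_q$ satisfy*
$$\sum_{c}\sqrt{\alpha(c)\beta(c)}\ \ge\ 1-\frac{\Delta(\alpha)+\Delta(\beta)}2 .$$

*Proof.* Let $\gamma=(\alpha+\beta)/2$. Toss a fair coin, and sample from $\alpha$ or $\beta$ according to the outcome. Computing the mutual information between the coin and the sample in two ways gives
$$H(\gamma)-\frac{H(\alpha)+H(\beta)}2=1-\sum_{c:\gamma(c)>0}\gamma(c)\,h\Big(\frac{\alpha(c)}{2\gamma(c)}\Big).$$
The left side is at most $(\Delta(\alpha)+\Delta(\beta))/2$, because $H(\gamma)\le\log q$. By (3), the right side is at least $1-\sum_c\sqrt{\alpha(c)\beta(c)}$. $\square$

### 2.2 Matrices without large negative rectangles

Call a sign matrix *$t$-free* if it has no $t\times t$ submatrix whose entries are all $-1$.

The *sign complex* of $A$ is a simplicial complex in $\mathbb R^{\mathcal Y}$. Its simplices correspond to the pairs $(P,Q)$ of disjoint column sets, not both empty, such that some row of $A$ or of $-A$ equals $1$ on $P$ and $-1$ on $Q$. The vertices of the simplex $(P,Q)$ are $\mathbf e_y$ for $y\in P$ and $-\mathbf e_y$ for $y\in Q$. The *index* $\mathrm{ind}(A)$ is the least $d$ for which the complex has an odd continuous map to the sphere $S^d$ [FHV26].

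The index bound below adapts the height argument of [FHV26].

**Lemma 2.2.** *If $t\ge2$ and $A$ is $t$-free, then $\mathrm{VC}(A)<t+\log t$ and $\mathrm{ind}(A)\le4t-3$.*

*Proof.* If $k\ge t$ columns are shattered, then at least $2^{k-t}$ rows equal $-1$ on the first $t$ of them. Hence $2^{k-t}<t$, which proves the first bound.

For a column set $P$, let $N(P)$ be the set of rows that equal $-1$ throughout $P$. Define a height $g(P)$ and a key $\kappa(P)$ by
$$\begin{aligned} g(P)&=|P|, &\kappa(P)&=(0,P) &&\text{if }|P|<t,\\ g(P)&=2t-1-|N(P)|, &\kappa(P)&=(1,N(P)) &&\text{if }|P|\ge t.\end{aligned}$$
In the second case $|N(P)|<t$, so $t\le g(P)\le2t-1$. It follows that $P\subseteq P'$ implies $g(P)\le g(P')$, with equality only if $\kappa(P)=\kappa(P')$.

Every simplex $(P,Q)$ has $\kappa(P)\ne\kappa(Q)$. This is immediate unless both sets have size at least $t$. In that case, the row witnessing the simplex lies in exactly one of $N(P)$ and $N(Q)$.

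Fix a total order on the keys. Send the barycenter of $(P,Q)$ to $\pm\mathbf e_{g(P)+g(Q)}\in\mathbb R^{4t-2}$, using the plus sign exactly when $\kappa(P)>\kappa(Q)$. Extend the map affinely over the barycentric subdivision. The result is odd and continuous. Two nested simplices with the same value of $g(P)+g(Q)$ have the same keys, so they never receive opposite vectors. The map therefore avoids the origin, and normalizing it gives an odd map to $S^{4t-3}$. $\square$

### 2.3 Prescribing signs on a degenerate graph

A graph is *$D$-degenerate* if its vertices can be ordered so that each has at most $D$ earlier neighbors. A graph that is not $D$-degenerate has a nonempty subgraph of minimum degree greater than $D$. The next lemma uses the familiar sequential choice of vectors in general position, as in [LSS89].

**Lemma 2.3.** *Let $A_{\mathcal X\times\mathcal Y}$ be a sign matrix, let $D\ge1$, and let $E\subseteq\mathcal X\times\mathcal Y$ be $D$-degenerate. Then some real matrix $W$ of rank at most $D$ satisfies $A_{xy}W_{xy}>0$ for all $(x,y)\in E$.*

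*Proof.* Put $d=\lfloor D\rfloor$. Choose vectors $u_x,v_y\in\mathbb R^d$ in the degeneracy order, keeping every collection of at most $d$ chosen vectors linearly independent. A new vector must have inner products of prescribed signs with at most $d$ earlier vectors. Those vectors are independent, so the admissible choices form a nonempty open set. Choose a point of this set outside the finitely many subspaces spanned by at most $d-1$ earlier vectors. At the end, set $W_{xy}=\langle u_x,v_y\rangle$. $\square$

## 3 Main Results

### 3.1 Large rectangles from a random code

Throughout this subsection, let $K\ge2^{12}$ and $n\ge2$, and put
$$q=\Big\lfloor\tfrac25\sqrt K\Big\rfloor,\qquad t=80q,\qquad \ell=\lceil2\log n\rceil .$$
Note that $t\le32\sqrt K\le K/2$. Call a distribution on $[n]$ *spread* if it gives mass at most $1/t$ to every point. Given words $z_1,\dots,z_n\in\mathbb Z_q^\ell$ and a distribution $\mu$ on $[n]$, write $\mu_i$ for the distribution of the symbol $z_x(i)$ when $x\sim\mu$.

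We need words for which every spread distribution produces high entropy in an average position. This is an entropy form of the standard fact that random functions are good extractors (see [Vad12]). The reduction to uniform distributions on sets is due to Chor and Goldreich [CG88].

**Lemma 3.1.** *There are words $z_1,\dots,z_n\in\mathbb Z_q^\ell$ such that every spread distribution $\mu$ satisfies*
$$\sum_{i=1}^{\ell}\Delta(\mu_i)\le\frac{3\ell}5.\tag{4}$$

*Proof.* We may assume $n\ge t$, since otherwise no distribution is spread. The spread distributions form a polytope whose vertices are the uniform distributions on $t$-element sets. The left side of (4) is convex in $\mu$, so it suffices to treat these vertices.

Choose all $n\ell$ symbols independently and uniformly. Let $\mu$ be uniform on a fixed $t$-element set. Then $\mu_1,\dots,\mu_\ell$ are independent, and each is the empirical distribution of $t$ uniform symbols. The number of possible empirical distributions is
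$$\binom{t+q-1}{q-1}\le\binom{81q}{q}\le(81e)^q\le2^{8q}=2^{t/10}.$$
At most $2^{tH(\alpha)}$ strings of length $t$ have a given empirical distribution $\alpha$ [CT06, Section 11.1]. Hence $\Pr[\mu_i=\alpha]\le2^{-t\Delta(\alpha)}$. Summing over the tuples $(\mu_1,\dots,\mu_\ell)$ that violate (4), we find that it fails with probability at most
$$2^{t\ell/10}\cdot2^{-3t\ell/5}=2^{-t\ell/2}\le n^{-t}.$$
There are $\binom nt<n^t$ vertices, so some choice of words works for all of them. $\square$

The next proposition thins out an arbitrary set of entries so that every choice of signs on what remains has large rectangles.

**Proposition 3.2.** *Every $F\subseteq[n]\times[n]$ has a subset $G$ with*
$$|G|\ge\tfrac12\,n^{-7.9/\sqrt K}\,|F|$$
*such that every $n\times n$ sign matrix $A$ whose negative entries all lie in $G$ has the following properties:*

1. $\mathrm{rect}(A)^{-1}\le K$;
2. *$A$ is $t$-free;*
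3. $\mathrm m^{\mathrm{avg}}(A)^{-1}\le t$.

*Proof.* Fix the words from Lemma 3.1. For a shift $\sigma\in\mathbb Z_q^\ell$, let
$$G_\sigma=\{(x,y)\in F:\ z_x(i)\ne z_y(i)+\sigma_i\ \text{ for all } i\in[\ell]\}.$$
For a uniformly random $\sigma$, each element of $F$ lies in $G_\sigma$ with probability
$$\Big(1-\frac1q\Big)^{\ell}\ge\frac12\Big(1-\frac1q\Big)^{2\log n}=\frac12\,n^{-2\log\left(1+\frac1{q-1}\right)} .$$
Since $\sqrt K\ge64$, we have $q-1\ge\frac25\sqrt K-2\ge(\frac25-\frac1{32})\sqrt K$. Therefore
$$2\log\Big(1+\frac1{q-1}\Big)\le\frac2{(q-1)\ln2}\le\frac{7.9}{\sqrt K}.$$
Fix $\sigma$ so that $G=G_\sigma$ has at least its expected size, and let $A$ be as in the statement. For every $i\in[\ell]$ and $c\in\mathbb Z_q$, the rectangle
$$R_{i,c}=\{x:z_x(i)=c\}\times\{y:z_y(i)+\sigma_i=c\}$$
is disjoint from $G$. Thus $A$ equals $1$ on it.

**Rectangle ratio.** Let $\mu$ and $\nu$ be distributions on the rows and columns.

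*Case I: one of them is not spread.* Suppose $\mu(x)>1/t$. One of the two signs occupies $\nu$-mass at least $1/2$ in row $x$. This gives a monochromatic rectangle of measure at least $1/(2t)\ge1/K$. A heavy column is handled in the same way.

*Case II: both are spread.* By (4), some position $i$ satisfies $\Delta(\mu_i)+\Delta(\nu_i)\le6/5$. Apply Lemma 2.1 to $\mu_i$ and the shift of $\nu_i$ by $\sigma_i$. This gives
$$\sum_{c\in\mathbb Z_q}\sqrt{(\mu\times\nu)(R_{i,c})}\ \ge\ \frac25.\tag{5}$$
Hence some $R_{i,c}$ has measure at least $\big(\frac2{5q}\big)^2\ge1/K$. This proves the first property.

**Freeness.** The uniform distributions on any $t$ rows and any $t$ columns are spread. By (5), the submatrix they span meets some $R_{i,c}$, and so it contains a positive entry.

**Average margin.** We adapt the minimax argument of [HHP+22, Theorem 3.1]. Let $\mathcal B$ consist of the following matrices:

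- those obtained from $A$ by keeping one row, or one column, and setting all other entries to zero;
- the matrices $B^i=\sum_c\mathbf 1_{R_{i,c}}$, for $i\in[\ell]$.

Each $B\in\mathcal B$ satisfies $A_{xy}B_{xy}\ge0$ everywhere. Each also has the form $B_{xy}=\langle u^B_x,v^B_y\rangle$ with vectors of norm at most $1$. For the first kind, scalars suffice. For $B^i$, use $\mathbf e_{z_x(i)}$ and $\mathbf e_{z_y(i)+\sigma_i}$.

Fix $\nu$. For every $\mu$, some $B\in\mathcal B$ has $\mathbb E_{\mu\times\nu}[A_{xy}B_{xy}]\ge1/t$. In Case I, take the heavy row or column. In Case II, take $B^i$, whose expectation is at least $4/(25q)\ge1/t$ by (5) and Cauchy–Schwarz. The minimax theorem now gives a distribution $\lambda$ on $\mathcal B$ such that
$$\mathbb E_{y\sim\nu}\Big[A_{xy}\sum_B\lambda_BB_{xy}\Big]\ge\frac1t\qquad\text{for every }x.$$

At an arbitrarily small loss in this inequality, we may make every $\lambda_B$ positive. The vectors $\bigoplus_B\sqrt{\lambda_B}\,u_x^B$ and $\bigoplus_B\sqrt{\lambda_B}\,v_y^B$ then sign-represent $A$ and have norm at most $1$. Adding two coordinates, one used only by rows and one only by columns, makes them unit vectors without changing any row-column inner product. Since $\nu$ was arbitrary, $\mathrm m^{\mathrm{avg}}(A)\ge1/t$. $\square$

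### 3.2 Sign-rank vs. the four lower bounds

We can now strengthen Theorem 1.4. The implied constants below are absolute, so $K$ may depend on $n$.

**Theorem 3.3** (Main Theorem)**.** *Let $K\ge2^{12}$ and $n\ge4$.*

*(i) There is an $n\times n$ sign matrix $A$ with*
$$\mathrm{rect}(A)^{-1}\le K\qquad\text{and}\qquad\mathrm{rank}_\pm(A)=\Omega\big(n^{1-8/\sqrt K}\big),$$
*for which $\mathrm{VC}(A)$, $\mathrm m^{\mathrm{avg}}(A)^{-1}$, and $\mathrm{ind}(A)$ are all at most $128\sqrt K$.*

*(ii) There is an $n\times n$ sign matrix $A$ with*
$$\mathrm{VC}(A)\le2,\qquad\mathrm{rect}(A)^{-1}\le K,\qquad\text{and}\qquad\mathrm{rank}_\pm(A)=\Omega\Big(\frac{n^{1/2-8/\sqrt K}}{\log n}\Big),$$
*for which $\mathrm m^{\mathrm{avg}}(A)^{-1}\le32\sqrt K$ and $\mathrm{ind}(A)\le5$.*

*Proof.* For a set $F$ to be specified, take $G\subseteq F$ from Proposition 3.2. There are $2^{|G|}$ sign matrices whose negative entries lie in $G$. Let $A$ be one of largest sign-rank, and call that sign-rank $d$. If $d>n/2$, the required lower bound on $d$ is immediate. Otherwise Lemma 1.2 gives
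$$\tfrac12\,n^{-7.9/\sqrt K}\,|F|\le|G|\le2dn\log(Cn/d).\tag{6}$$

For (i), take $F=[n]\times[n]$ and write $r=d/n$. Then (6) becomes
$$n^{-7.9/\sqrt K}\le4r\log(C/r)=O\big(r^{79/80}\big).$$
Thus $r=\Omega(n^{-8/\sqrt K})$. The other bounds follow from Proposition 3.2 and Lemma 2.2, since $t\le32\sqrt K$.

For (ii), choose a prime $p$ with $\sqrt n/2\le p\le\sqrt n$. Label $p^2$ rows by the non-vertical lines of $\mathbb F_p^2$, label $p^2$ columns by its points, and let $F$ be the set of incident pairs. Then $|F|=p^3\ge n^{3/2}/8$, so (6) gives the stated bound on $d$. Two lines share at most one point, so $A$ is $2$-free. Lemma 2.2 gives $\mathrm{VC}(A)\le2$ and $\mathrm{ind}(A)\le5$. Proposition 3.2 gives the remaining two bounds. $\square$

For $K=2^{15}$ we have $8/\sqrt K<0.0442$, which yields the exponents $0.955$ and $0.455$ stated in the introduction. By Theorem 1.3, the number $1/2$ in part (ii) cannot be increased.

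### 3.3 Large rectangles bound the sign-rank

To prove a converse to Theorem 3.3(i), we cover most entries by a few monochromatic rectangles and apply Lemma 2.3 to the rest. Repeated use of large rectangles is in the spirit of Nisan and Wigderson [NW95]. The difficulty is that the rectangle ratio only concerns product distributions, while the set of uncovered entries has no product structure.

We handle this with an extremal choice of product distribution. For $0<\theta\le1/2$ and a nonempty set $E\subseteq\mathcal X\times\mathcal Y$, define
$$\Phi_\theta(E)=\max_{\mu,\nu}\sum_{(x,y)\in E}\big(\mu(x)\nu(y)\big)^{1-\theta},$$
where $\mu$ and $\nu$ range over distributions on $\mathcal X$ and $\mathcal Y$. At a maximizer, $E$ satisfies a weighted expander mixing inequality. The second-derivative calculation that shows this is the one by which hypercontractivity bounds maximal correlation; see Ahlswede and Gács [AG76].

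**Lemma 3.4.** *Suppose $\mathrm{rect}(A)^{-1}\le K$, $0<\theta\le1/2$, and $\eta:=1-\theta\sqrt K>0$. For every nonempty set $E$ of entries, $A$ has a monochromatic rectangle $R$ with*
$$|E\cap R|\ge\frac1K\big(\eta\,\Phi_\theta(E)\big)^{1/\theta}.$$

*Proof.* Let $\mu,\nu$ attain $\Phi=\Phi_\theta(E)>0$. Define a distribution on $E$ by
$$\pi(x,y)=\big(\mu(x)\nu(y)\big)^{1-\theta}/\Phi .$$
Let $\phi:\mathcal X\to\mathbb R$ and $\psi:\mathcal Y\to\mathbb R$ satisfy $\mathbb E_\mu\phi=\mathbb E_\nu\psi=0$. For small $|\tau|$, both $\mu\cdot(1+\tau\phi)$ and $\nu\cdot(1+\tau\psi)$ are distributions. Hence
$$f(\tau)=\mathbb E_\pi\big[(1+\tau\phi(x))^{1-\theta}(1+\tau\psi(y))^{1-\theta}\big]$$
has a local maximum at $\tau=0$.

The condition $f'(0)=0$ says that $\mathbb E_\pi[\phi+\psi]=0$. Taking $\psi=0$ and $\phi=\mathbf 1_{\{x_0\}}-\mu(x_0)$ for each row $x_0$ shows that the first marginal of $\pi$ is $\mu$. Likewise, its second marginal is $\nu$. The condition $f''(0)\le0$ therefore reads
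$$2(1-\theta)\,\mathbb E_\pi[\phi\psi]\le\theta\big(\mathbb E_\mu\phi^2+\mathbb E_\nu\psi^2\big).\tag{7}$$

Choose a monochromatic rectangle $R=S\times T$ with $\mu(S)\nu(T)\ge1/K$. Put $a=\mu(S)$, $b=\nu(T)$, and $w=\sqrt{ab}$, so that $w\ge K^{-1/2}>\theta$. Take
$$\phi=\frac{\mathbf 1_S-a}{\sqrt a},\qquad\psi=\frac{b-\mathbf 1_T}{\sqrt b}.$$
Then $\mathbb E_\mu\phi^2=1-a$, $\mathbb E_\nu\psi^2=1-b$, and $\mathbb E_\pi[\phi\psi]=(w^2-\pi(R))/w$. Using (7) and $a+b\ge2w$, we get
$$\frac{w^2-\pi(R)}w\le\frac{\theta(1-w)}{1-\theta}\le\theta .$$
Thus $\pi(R)\ge w^2(1-\theta/w)\ge\eta w^2$. By Hölder's inequality,
$$\eta w^2\Phi\le\sum_{(x,y)\in E\cap R}\big(\mu(x)\nu(y)\big)^{1-\theta}\le|E\cap R|^\theta\,w^{2(1-\theta)} .$$
Rearranging gives $|E\cap R|\ge w^2(\eta\Phi)^{1/\theta}$, and $w^2\ge1/K$. $\square$

**Theorem 3.5.** *Let $A$ be an $n\times n$ sign matrix with $\mathrm{rect}(A)^{-1}\le K$. If $0<\theta\le1/2$ and $\theta<1/\sqrt K$, then*
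$$\mathrm{rank}_\pm(A)\le\frac{8\,n^{1-\theta}}{1-\theta\sqrt K}.$$
*In particular, $\mathrm{rank}_\pm(A)\le16\,n^{1-1/(2\sqrt K)}$.*

*Proof.* Put $\eta=1-\theta\sqrt K$ and $D=K^\theta n^{1-\theta}/\eta\ge1$. Start with $E_0=[n]\times[n]$. While $E_j$ is not $D$-degenerate, let $R_j$ be the rectangle that Lemma 3.4 provides for $E_j$, and set $E_{j+1}=E_j\setminus R_j$. Write $\rho_j=|E_j|/(Dn)$.

**Progress in one step.** Suppose $E_j$ is not $D$-degenerate. The uniform distributions on all rows and all columns give
$$\Phi_\theta(E_j)\ge|E_j|\,n^{2\theta-2}=\rho_jDn^{2\theta-1}.$$
Also, $E_j$ has a subgraph of minimum degree greater than $D$. If its larger side has $m$ vertices, then it has at least $Dm$ edges. The uniform distributions on its two sides give
$$\Phi_\theta(E_j)\ge Dm^{2\theta-1}\ge Dn^{2\theta-1},$$
where we used $\theta\le1/2$. Since $\eta Dn^{2\theta-1}=(Kn)^\theta$, Lemma 3.4 yields $|E_j\cap R_j|\ge n\max(1,\rho_j)^{1/\theta}$. As $1/\theta\ge2$, this implies
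$$\rho_j-\rho_{j+1}\ge\frac{\max(1,\rho_j)^2}{D}.\tag{8}$$

**Number of steps.** In a step with $\rho_{j+1}\ge1$, inequality (8) gives
$$\frac1{\rho_{j+1}}-\frac1{\rho_j}\ge\frac{\rho_j-\rho_{j+1}}{\rho_j^2}\ge\frac1D.$$
These reciprocals lie in $(0,1]$, so there are at most $D$ such steps. At most one step has $\rho_j\ge1>\rho_{j+1}$. By (8), at most $D$ steps have $\rho_j<1$. The process therefore stops after $M\le2D+1$ steps, with $E_M$ a $D$-degenerate graph.

**The representation.** Let $a_j\in\{-1,1\}$ be the value of $A$ on $R_j$, and put
$$B=\sum_{j<M}a_j\mathbf 1_{R_j}.$$
This matrix has rank at most $M$ and vanishes on $E_M$. Outside $E_M$ it satisfies $A_{xy}B_{xy}\ge1$, because every chosen rectangle containing $(x,y)$ has sign $A_{xy}$. Let $W$ be given by Lemma 2.3 for $E_M$. For sufficiently small $\tau>0$, the matrix $B+\tau W$ has sign pattern $A$. Hence
$$\mathrm{rank}_\pm(A)\le M+D\le3D+1.$$
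Finally, $K^\theta\le K^{1/\sqrt K}\le e^{2/e}<2.1$, so $3D+1\le8n^{1-\theta}/\eta$. The last assertion of the theorem is the case $\theta=1/(2\sqrt K)$. $\square$

Letting $\theta$ tend to $1/\sqrt K$ completes the proof of (2). The two theorems also determine how small $\mathrm{rect}(A)^{-1}$ can be for a prescribed sign-rank.

**Corollary 3.6.**

*(i) Fix $0<\epsilon\le1/8$. There are $n\times n$ sign matrices of sign-rank $\Omega(n^{1-\epsilon})$ with $\mathrm{rect}(A)^{-1}\le64/\epsilon^2$, on which all four methods of Section 1 give only $O(1/\epsilon)$. Conversely, if matrices of unbounded size have sign-rank $\Omega(n^{1-\epsilon})$, $\mathrm{rect}(A)^{-1}\le K$, and $\mathrm{VC}(A)\le d$ for fixed $K$ and $d$, then $K\ge1/\epsilon^2$ and $d\ge1/\epsilon$.*

*(ii) There are $n\times n$ sign matrices of sign-rank $\Omega(n)$ with $\mathrm{rect}(A)^{-1}=O(\log^2n)$. Conversely, for fixed $0<c\le1$, sign-rank at least $cn$ forces $\mathrm{rect}(A)^{-1}=\Omega(\log^2n)$.*

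*Proof.* For existence, apply Theorem 3.3(i) with $K=64/\epsilon^2$ and with $K=2^{12}\log^2n$, respectively.

For the converse in (i), suppose $K<1/\epsilon^2$. Then Theorem 3.5 applies with some $\theta>\epsilon$, a contradiction. The bound on $d$ follows from Theorem 1.3.

For the converse in (ii), put $K=\mathrm{rect}(A)^{-1}$. Theorem 3.5 gives $n^{1/(2\sqrt K)}\le16/c$, so $\sqrt K\ge\log n/(2\log(16/c))$. $\square$

## 4 Concluding remarks

Inequality (2) determines the saving in the exponent up to a factor of $8$. We have not optimized the constants in Section 3.1.

**Problem 4.1.** *Is there a constant $c$ such that*
$$\limsup_{n\to\infty}\frac{\log\mathrm{sr}(n,K)}{\log n}=1-\frac{c+o(1)}{\sqrt K}\qquad\text{as }K\to\infty,$$
*and if so, what is its value?*

At VC dimension $2$, our exponent approaches the optimal value $1/2$ as $K$ grows. Theorem 3.5 does not show that this growth is necessary.

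**Question 4.2.** *Is there a single constant $K$ for which matrices with $\mathrm{VC}(A)\le2$ and $\mathrm{rect}(A)^{-1}\le K$ can have sign-rank $n^{1/2-o(1)}$?*

Like Theorem 1.4, our lower bounds rely on counting. They do not provide the explicit matrices requested in [HHP+22, Problem 4.1].

## References

[AFR85] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, pages 277–280, 1985.

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4(6):925–939, 1976.

[AMY16] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In *COLT*, pages 47–80, 2016. arXiv:1503.07648.

[APP+05] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111(2):310–326, 2005.

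[BDES02] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3:441–461, 2002.

[BHH+26] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

[BJ26] M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

[BK03] P. Brass and C. Knauer. On counting point-hyperplane incidences. *Comput. Geom.*, 25:13–20, 2003.

[CG88] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17(2):230–261, 1988.

[CT06] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[FHV26] F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

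[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4):612–625, 2002.

[FPS+17] J. Fox, J. Pach, A. Sheffer, A. Suk, and J. Zahl. A semi-algebraic version of Zarankiewicz's problem. *J. Eur. Math. Soc.*, 19(6):1785–1810, 2017.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. *ECCC*, Report No. 79, 2022.

[Lin91] J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inform. Theory*, 37(1):145–151, 1991.

[LSS89] L. Lovász, M. Saks, and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 114/115:439–454, 1989.

[NW95] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15(4):557–565, 1995.

[PS86] R. Paturi and J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33(1):106–123, 1986.

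[ST22] B. Sudakov and I. Tomon. Evasive sets, covering by subspaces, and point-hyperplane incidences. arXiv:2207.13077, 2022.

[Top01] F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.*, 2(2), Article 25, 2001.

[Vad12] S. Vadhan. Pseudorandomness. *Found. Trends Theor. Comput. Sci.*, 7(1–3):1–336, 2012.
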